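\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Brjuno-type threshold for trajectory tracking by linear feedback\\
under fading controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a known disturbance may weaken the controllability of the
linearization along a bounded trajectory before local tracking by linear
feedback fails. Consider all underactuated $C^2$ systems whose inverse
controllability Gramian on $[k,k+1]$ is $O(M_k)$, where $M_k\ge1$ is
nondecreasing. We prove that all of them can be locally stabilized by linear
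feedback if and only if $\sum_k2^{-k}\log M_k<\infty$. When the series
diverges, one system defeats every linear controller, whatever its gain and
memory, although a nonlinear feedback stabilizes it. The base $2$ cannot be
increased even for polynomial systems. For fully actuated systems we show that
Vrabel's exponential bound on the inverse input matrix is optimal for locally
Lipschitz laws that use only the current error and disturbance, and is
unnecessary for time-dependent laws.
\end{abstract}

\section{Introduction and statement of the problem}

We study the control system
\begin{equation}\label{sys}
\dot x=f(x,u,w(t)),\qquad t\ge0,
\end{equation}
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and known disturbance
$w(t)\in\mathbb R^p$. A solution $x_d$, produced by an input $u_d$, is to be
tracked. Throughout, $f$ and its partial derivatives of order at most two in
$(x,u)$ are continuous in $(x,u,w)$, and $x_d,u_d,w$ are continuous and
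bounded. We call such data a \emph{tracking problem}.

\section*{Notation and assumptions}
\begin{itemize}
\item $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_\infty$ -- the Euclidean norm, the
induced matrix norm and the maximum norm of $C([0,1])$;
\item $e=x-x_d$, $v=u-u_d$ -- the tracking error and the input correction;
\item $A(t)$, $B(t)$ -- the Jacobian matrices of $f$ in $x$ and in $u$ at
$(x_d(t),u_d(t),w(t))$;
\item $\Phi(t,s)$ -- the transition matrix of $\dot e=A(t)e$;
\item $W(a,b)=\int_a^b\Phi(a,t)B(t)B(t)^T\Phi(a,t)^T\,dt$ -- the
controllability Gramian of the window $[a,b]$; a hypothesis on an inverse
matrix includes its existence;
\item $\log^+=\max\{\log,0\}$.
\end{itemize}

By Taylor's formula the error obeys
\begin{equation}\label{err}
\dot e=A(t)e+B(t)v+r(t,e,v),
\end{equation}
and there is $L\ge1$ such that $\|A(t)\|,\|B(t)\|\le L$ and
$|r(t,e,v)|\le L(|e|^2+|v|^2)$ whenever $|e|,|v|\le1$.

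As in \citet{Vrabel}, stability refers to the initial time $0$. A feedback
\emph{stabilizes exponentially} if there are $\delta,C,\lambda>0$ with
\begin{equation}\label{exp}
|e(t)|+|v(t)|\le C\exp[-\lambda t]\,|e(0)|\qquad(t\ge0,\ |e(0)|\le\delta).
\end{equation}
A \emph{linear controller} is any rule $v(t)=\mathcal K_t(e|_{[0,t]})$ in
which the maps $\mathcal K_t:C([0,t];\mathbb R^n)\to\mathbb R^m$ are linear,
their norms are locally bounded in $t$, and $v$ is measurable for each
continuous $e$. This covers gains $v=K(t)e$, dynamic compensators started at
zero, delays and sampling. The maps $\mathcal K_t$ may depend on $f$ and on the
whole future of $w$. Picard iteration gives unique closed-loop solutions. For a
linear plant with an additive forcing term, they are global and depend linearly
on the initial value and the forcing.

If $(A,B)$ is constant and controllable, or uniformly completely controllable
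in the sense of \citet{Kalman}, a linear gain stabilizes the linearization
uniformly and hence stabilizes \eqref{err} locally. A disturbance can destroy
this uniformity. For $m=n$, \citet{Vrabel} obtains tracking when
$\|B^{-1}(t)\|$ grows at most exponentially, and proposes weakening this
hypothesis as a problem. For $m<n$ his conclusion is conditional on the
behaviour of an auxiliary differential equation.

In Section~\ref{square} we show that the exponential bound is optimal for laws
of the kind he constructs, and that a time-dependent linear gain needs no bound
at all. Our main result, Theorem~\ref{main} in Section~\ref{under}, determines
how far this last improvement extends to $m<n$. For nondecreasing $M_k\ge1$,
the estimate $\|W(k,k+1)^{-1}\|=O(M_k)$ guarantees stabilizability by a linear
controller exactly when
\begin{equation}\label{brjuno}
\sum_{k\ge0}2^{-k}\log M_k<\infty .
\end{equation}
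Thus $M_k$ may grow like $\exp[2^k/k^2]$, but not like $\exp[2^k/k]$.

\section{The fully actuated case $m=n$}\label{square}

The negative statements of this section concern the scalar system
\begin{equation}\label{scalar}
\dot x=x+w(t)u+u^2,\qquad x_d=u_d=0,\qquad 0<w(t)\le1,
\end{equation}
for which $A=1$ and $B=w$. A \emph{memoryless law} is a continuous function
$u=\kappa(x,w)$, locally Lipschitz in $x$, with $\kappa(0,w)=0$. Its domain
$\Omega$ may be any relatively open neighbourhood of $\{0\}\times(0,1]$ in
$(-1,1)\times(0,1]$. A solution \emph{escapes} if it cannot be continued for
all $t\ge0$ with $(x(t),w(t))\in\Omega$.

\begin{theorem}[The case $m=n$]\label{full}
Let $\beta:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing.
\begin{itemize}
\item[(i)] There is a continuous scalar function $\gamma$, depending only on
$\beta$ and $L$, such that $v=-2\gamma(t)B^{-1}(t)e$ stabilizes exponentially
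whenever $m=n$ and $\|B^{-1}(t)\|\le\beta(t)$.
\item[(ii)] Suppose that $\limsup_{t\to\infty}t^{-1}\log\beta(t)=\infty$. For
every memoryless law there is a smooth $w$ with $1/\beta\le w\le1$ such that
\eqref{scalar} has escaping solutions with arbitrarily small initial values.
\item[(iii)] If $w(t)=\exp[-\lambda_*t]$ with $\lambda_*\ge0$, then every
bounded solution of \eqref{scalar} on $[0,\infty)$, under any input, satisfies
$x(t)\le\frac14\exp[-2\lambda_*t]$.
\end{itemize}
\end{theorem}

This has two consequences for Theorem 1 of \citet{Vrabel}.

a) That theorem imposes $\dot e=\Delta e$ by a law $v^*(e,w)$, and its author
suggests relaxing the growth hypothesis by imposing a nonlinear equation
$\dot e=\Delta(e)$. By (ii), no envelope growing faster than all exponentials
can be admitted in this way, if one locally Lipschitz law is to serve all
disturbances within the envelope. Here, as there, $\dot w$ is not required to
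be bounded.

b) For \eqref{scalar}, that theorem gives $x(t)=\exp[\lambda_1t]x(0)$ if
$2\lambda_*+\lambda_1<0$. By (iii), $2\lambda_*+\lambda_1\le0$ is necessary, so
the factor $2$ is sharp.

The closest results on nonuniform controllability that we know concern linear
plants. \citet{IMK} proved that complete controllability is equivalent to
stabilizability by a linear gain with any prescribed decay from a fixed initial
time. For bounded coefficients, \citet{AIW} characterized it by the
assignability of the Lyapunov exponent. No growth condition on the Gramian
appears in these results.

\citet{HMR} introduced a controllability notion that allows exponential
nonuniformities. Under a growth assumption on the plant, they deduced
nonuniform exponential stabilizability, again for linear plants.

It has been known since \citet{Perron} that higher-order terms can destroy
nonuniform exponential stability. A particular gain that stabilizes the
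linearization may therefore fail on \eqref{err}. Section~\ref{under} is about
the different question of when \emph{all} linear controllers fail on one
system.

\subsection{Proof of Theorem \ref{full}}

(i) Put
\[
\eta(t)=\frac{\exp[-4Lt]}{8L\beta(t)^2},\qquad
\rho(t)=\int_t^\infty\eta(s)\,ds,\qquad \gamma=\eta/\rho .
\]
Since $\beta$ is nondecreasing, $\rho\le\eta/(4L)\le\exp[-4Lt]$ and
$\gamma\ge4L$. While $|e|\le\rho$ we have
\[
|v|\le2\beta\eta\frac{|e|}\rho\le\exp[-4Lt]\frac{|e|}{\rho},\qquad
L|v|^2\le4L\gamma\beta^2\eta|e|\le\frac\gamma2|e|,\qquad
|Ae|+L|e|^2\le\frac\gamma2|e|.
\]
Hence $\frac d{dt}|e|\le-\gamma|e|$. As $\dot\rho=-\gamma\rho$, the ratio
$|e|/\rho$ does not increase, and \eqref{exp} follows for $\delta<\rho(0)$.

(iii) Every input gives
\begin{equation}\label{barrier}
\dot x\ge x-w^2/4 .
\end{equation}
If $x(T)>w(T)^2/4$ and $w$ does not increase after $T$, then $x$ is unbounded.
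This proves (iii).

(ii) We build $w$ in stages, beginning with $w=1$ on $[0,1]$. At stage $i$, let
$w$ be defined on $[0,T]$ and equal to $1$ near $T$. Choose $x(0)\in(0,1/i)$ so
small that the solution exists on $[0,T]$. It is positive by uniqueness. If it
escapes when $w$ is continued by $1$, keep $w=1$ until one time unit after the
escape, and end the stage.

Otherwise, with $w$ continued by $1$, the Lipschitz bound on $\kappa(\cdot,1)$
near $0$ gives $x(t)\ge c\exp[-c't]$ for some $c,c'>0$. Hence there is
$T'\ge T+1$ with $x(T')>\omega^2$, where $\omega=1/\beta(T')$. Lower $w$
smoothly from $1$ to $\omega$ during $[T',T'+\omega^2]$. Since
$\dot x\ge-1/4$, the solution has by then either escaped or still exceeds
$3\omega^2/4$. Hold $w=\omega$ until it has escaped, which happens by
\eqref{barrier}, and then return $w$ smoothly to $1$. After $T'$ we have
$w(t)\ge\omega\ge1/\beta(t)$ throughout the stage. Each stage lasts at least
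one time unit, so the stages define $w$ on $[0,\infty)$. \qed

\section{The underactuated case $m<n$}\label{under}

We first show that, on one controllable window, a linear gain can square the
radius of a small ball of errors, up to a factor determined by the window. We
then construct a system on which no linear controller does essentially better.

\subsection{Design of the gain}

The gain below is the classical finite-horizon linear-quadratic gain, with a
terminal weight matched to the radius of the ball.

\begin{lemma}\label{window}
There is $C=C(L)>0$ with the following property. Let $W=W(a,b)$ be invertible,
let $0<\theta\le1$, and let
\[
Q=\theta^{-1}\exp\big[C(1+b-a+\log^+\|W^{-1}\|)\big],\qquad 0<\rho\le1/Q .
\]
Then there is a continuous gain $K$ on $[a,b]$, vanishing at $a$ and $b$, such
that for $v=K(t)e$ and $|e(a)|\le\rho$ the solution of \eqref{err} exists on
$[a,b]$ and satisfies
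\[
|e(t)|\le Q|e(a)|,\qquad |v(t)|\le\theta|e(a)|/\rho,\qquad
|e(b)|\le Q\rho\,|e(a)|.
\]
\end{lemma}

\begin{proof}
Put $z=\Phi(a,t)e$, $G=\Phi(a,t)B$ and $R=\Phi(a,t)r$, so that
$\dot z=Gv+R$. For a suitable $C_0=C_0(L)$, the number
$\Lambda=\exp[C_0(1+b-a+\log^+\|W^{-1}\|)]$ bounds each of
\[
b-a,\quad\|\Phi(t,s)\|,\quad\|G(t)\|,\quad1+\|W\|,\quad\|W^{-1}\|
\qquad(s,t\in[a,b]),
\]
and $|R|\le\Lambda(|z|^2+|v|^2)$ when $|e|,|v|\le1$. Choose $C$ so that
$Q\ge18\Lambda^6/\theta$, and put $\omega=6\Lambda^4\rho/\theta\le1$.

Take a continuous $\alpha:[a,b]\to[0,1]$ that vanishes at both ends and
satisfies $\int_a^b\alpha GG^T\ge W/2$. Define
\[
P(t)=\omega^2I+\int_t^b\alpha GG^T,\qquad q=P^{-1}z,\qquad
v=-\alpha G^Tq,\qquad V=z^TP^{-1}z .
\]
Then $\omega^2I\le P\le\Lambda I$ and $V(a)\le2\Lambda|e(a)|^2$.
Differentiation gives
\[
\dot V=-\alpha|G^Tq|^2+2q^TR\le-|v|^2+2|q||R| .
\]
Assume $e(a)\ne0$. As long as $\sqrt V\le3\Lambda|e(a)|$, we have
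\[
|q|\le\frac{\sqrt V}\omega\le\frac{\theta|e(a)|}{2\Lambda^3\rho},\qquad
|v|\le\frac{\theta|e(a)|}\rho\le1,\qquad
|e|\le\Lambda\sqrt{\Lambda V}\le Q|e(a)|\le1 ,
\]
and therefore
\[
\dot V\le-|v|^2+\Lambda^{-2}(|z|^2+|v|^2)\le V/\Lambda .
\]
Since $b-a\le\Lambda$, this yields
$V\le6\Lambda|e(a)|^2<9\Lambda^2|e(a)|^2$. So the estimates persist on all of
$[a,b]$. Finally,
$|e(b)|\le\Lambda\omega\sqrt{V(b)}\le Q\rho|e(a)|$.
\end{proof}

Iterating the lemma gives a quadratic scheme with growing constants. The
summability condition it needs is the one familiar from small-divisor problems
\citep{Brjuno}. For the iteration of superlinear contractions in
controllability theory, see \citet{Marbach}.

\begin{proposition}\label{suff}
Let $0=t_0<t_1<\dots$ tend to infinity, put $h_k=t_{k+1}-t_k$, and suppose that
\begin{equation}\label{general}
\sum_{k\ge0}2^{-k}\big(h_k+\log^+\|W(t_k,t_{k+1})^{-1}\|\big)<\infty .
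\end{equation}
Then for every $\lambda>0$ there is a continuous gain $K$ such that $v=K(t)e$
achieves \eqref{exp} for some $\delta,C>0$.
\end{proposition}

\begin{proof}
We have $\sum2^{-k}t_{k+1}=2\sum2^{-k}h_k<\infty$. Let $Q_k$ be the constant of
Lemma~\ref{window} for $[t_k,t_{k+1}]$ and
$\theta_k=\exp[-\lambda t_{k+1}]$. Then $S=\sum2^{-k}\log Q_k$ is finite. Put
$\rho_0=\exp[-1-S]$ and $\rho_{k+1}=Q_k\rho_k^2$. It follows that
\[
2^{-k}\log(Q_k\rho_k)=\log\rho_0+\sum_{i<k}2^{-i-1}\log Q_i+2^{-k}\log Q_k\le-1 .
\]
So the lemma applies on the $k$th window with radius $\rho_k$, and the gains
join continuously. If $|e(0)|\le\rho_0$, induction gives
$|e(t_k)|/\rho_k\le|e(0)|/\rho_0$. On $[t_k,t_{k+1}]$ we obtain
\[
|e(t)|\le\exp[-2^k]\frac{|e(0)|}{\rho_0},\qquad
|v(t)|\le\exp[-\lambda t]\frac{|e(0)|}{\rho_0}.
\]
Since $2^{-k}t_{k+1}\to0$, this implies \eqref{exp}.
\end{proof}

This design uses $A$ and $B$ up to the end of the current window. Of the later
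windows it needs only upper bounds for the terms of \eqref{general}.

\subsection{Nonlinearities that linear memory cannot cancel}

A linear controller with memory can recover the nonlinear terms that acted on
the plant earlier, and might use them to cancel later ones. We exclude this by
a counting argument, in the spirit of the metric entropy method of
\citet{KT}.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ with support in $(-\frac12,\frac12)$
and $\varphi(0)=1$. For $N\ge1$ and $\varepsilon\in\{-1,1\}^N$, put
$z_j=\frac12+\frac{2j-1}{4N}$ and, for $z\in\mathbb R$ and $\tau\in[0,1]$,
\[
\chi_\varepsilon(z)=\sum_{j=1}^N\varepsilon_j\,\varphi\big(2N(|z|-z_j)\big),
\qquad
H_\varepsilon(z,\tau)=\sum_{i\ge0}\frac{4^{-i}}{1+i\tau}\,\chi_\varepsilon(2^iz).
\]
The $i$th term is supported in $2^{-i-1}<|z|<2^{-i}$, so the terms have
disjoint supports. Consequently, with an absolute constant $C_1\ge1$,
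\begin{gather}
|H_\varepsilon|\le\min\{1,4z^2\},\qquad|\partial_zH_\varepsilon|\le C_1N,\qquad
|\partial_\tau H_\varepsilon|\le1,\label{H1}\\
\varepsilon_jH_\varepsilon(\pm z_j/2,\tau)\ge1/8\qquad(1\le j\le N),\label{H2}\\
H_\varepsilon(2^{-l}z,1)=\frac{4^{-l}}{1+l}\,H_\varepsilon\Big(z,\frac1{1+l}\Big)
\qquad(|z|\le1,\ l=0,1,\dots).\label{H3}
\end{gather}
For $\tau=1$, the first and second derivatives of the $i$th term are
$O(2^{-i}N/(1+i))$ and $O(N^2/(1+i))$. Hence $H_\varepsilon(\cdot,1)$ is $C^2$,
has $C^2$ norm $O(N^2)$, and vanishes at $0$ together with both derivatives.

Let $H_0,H_1,\dots$ be functions of the form $H_\varepsilon$. A \emph{chain} is
a finite or infinite sequence $g_0,g_1,\dots$ in $C([0,1])$ such that, with
$E_i=\operatorname{span}\{g_0,\dots,g_i\}$,
\[
g_0(s)=s,\qquad g_{i+1}(s)=H_i(\zeta_i(s),\tau_i)
\]
for some $\tau_i\in[0,1]$ and some $\zeta_i\in E_i$ with
$\frac12\le\|\zeta_i\|_\infty\le1$. Each $g_i$ vanishes at $0$ and has norm at
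most $1$.

\begin{lemma}\label{fresh}
For every sufficiently large integer $\nu$ there are sign vectors
$\varepsilon^{(k)}$ of length $N_k=2^{k+\nu}$ such that, with
$H_k=H_{\varepsilon^{(k)}}$, every chain satisfies
\[
\operatorname{dist}(g_{k+1},E_k)\ge1/16\qquad(k\ge0).
\]
\end{lemma}

\begin{proof}
Suppose that $H_0,\dots,H_{k-1}$ have been chosen so that the inequality holds
for all indices below $k$. Write $N=N_k$.

Let $g=\sum_{j\le i}a_jg_j$ for some chain and some $i\le k$. Then
$|a_i|\le16\|g\|_\infty$ and $\|g-a_ig_i\|_\infty\le17\|g\|_\infty$. Repeating
this bounds every coefficient by $17^{k+1}\|g\|_\infty$.

Call $\varepsilon\in\{-1,1\}^N$ \emph{bad} if there are a chain
$g_0,\dots,g_k$, functions $\zeta,\eta\in E_k$ and $\tau\in[0,1]$ with
\[
\tfrac12\le\|\zeta\|_\infty\le1,\qquad
\|H_\varepsilon(\zeta,\tau)-\eta\|_\infty<1/16 .
\]
In that case $\|\eta\|_\infty\le2$. Fix such data for each bad $\varepsilon$.
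Its \emph{code} is the list of $\tau_0,\dots,\tau_{k-1}$ and of the
coefficients of $\zeta_0,\dots,\zeta_{k-1},\zeta,\eta$. A code has at most
$(k+2)^2$ entries, all in $[-D,D]$, where $D=2\cdot17^{k+1}$.

Put $\Gamma=16C_1(k+1)DN$ and $\omega=\Gamma^{-k-2}$. Suppose that the codes of
two bad vectors $\varepsilon,\varepsilon'$ differ by at most $\omega$ in each
entry. Mark the data of $\varepsilon'$ by primes, and let
\[
d_i=\max\{\omega,\|g_0-g_0'\|_\infty,\dots,\|g_i-g_i'\|_\infty\}.
\]
Then $d_0=\omega$ and $\|\zeta_i-\zeta_i'\|_\infty\le2(k+1)Dd_i$. Since
$N_i\le N$, \eqref{H1} gives $d_{i+1}\le\Gamma d_i$ for $i<k$. Hence both
$\|\zeta-\zeta'\|_\infty$ and $\|\eta-\eta'\|_\infty$ are at most
$\Gamma^{k+1}\omega=1/\Gamma$. Passing through $\eta$, $\eta'$ and
$H_{\varepsilon'}(\zeta',\tau')$, we get
\[
\|H_\varepsilon(\zeta,\tau)-H_{\varepsilon'}(\zeta,\tau')\|_\infty
<\frac1{16}+\frac1\Gamma+\frac1{16}+\frac{C_1N}\Gamma\le\frac14 .
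\]
The continuous function $|\zeta|$ takes every value in $[0,\frac12]$, and in
particular every $z_j/2$. So \eqref{H2} forces $\varepsilon=\varepsilon'$.

There are therefore at most $(3D/\omega)^{(k+2)^2}$ bad vectors. The binary
logarithm of this number is at most $C_2(k+1)^3(k+1+\nu)$, with $C_2$ absolute.
If $\nu$ is large, this is less than $2^{k+\nu}=N$ for all $k\ge0$. Some vector
is then not bad, and we take it as $\varepsilon^{(k)}$.
\end{proof}

Fix a large $\nu$ and put $\psi_k=N_k^{-3}H_k(\cdot,1)$. Then
$\psi_k(0)=\psi_k'(0)=0$, $|\psi_k'|\le\frac12$, and the $C^2$ norm of $\psi_k$
tends to zero as $k\to\infty$.

\subsection{The lower bound}

Let $M_k\ge1$ be nondecreasing, and put $\sigma_k=M_k^{-1/2}$. Choose smooth
functions $b_1,\dots,b_4\ge0$ such that $b_i$ has support in
$(\frac{i-1}4,\frac i4)$ and
\[
\int b_1=\int b_2(t)\exp[2t]\,dt=\int b_3(t)\exp[-t]\,dt=\int b_4=1 .
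\]
(The function $b_2$ is needed only in Example~\ref{gaps}.) Define
$\Psi(\cdot,\frac1{k+1})=\psi_k$ and interpolate affinely in the second
argument. Set $\Psi(\cdot,a)=0$ for $a\le0$ and $\Psi(\cdot,a)=\psi_0$ for
$a\ge1$. Then $\Psi$ and its first two derivatives in the first argument are
jointly continuous. Consider
\begin{equation}\label{plant}
\dot x_1=w_1u,\qquad
\dot x_2=x_2+w_3\big(x_1+\Psi(x_1,w_2)\big),\qquad x_d=0,\quad u_d=0 .
\end{equation}
On $[k,k+1]$ let $w_1(t)=(b_1+b_4)(t-k)$ and $w_3(t)=\sigma_kb_3(t-k)$. Let
$w_2$ be smooth and bounded, and equal to $1/(k+1)$ on
$[k+\frac12,k+\frac34]$.

This is a tracking problem. On $[k,k+1]$ we have
\[
\Phi(k,t)B(t)=b_1(t-k)(1,0)^T+b_4(t-k)(1,-\sigma_k)^T .
\]
Hence $W(k,k+1)=D_kW_*D_k$, where $D_k=\operatorname{diag}(1,\sigma_k)$ and
$W_*$ is a fixed positive definite matrix. In particular
$\|W(k,k+1)^{-1}\|=O(M_k)$.

\begin{proposition}\label{nec}
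If a linear controller makes the zero solution of \eqref{plant} Lyapunov
stable, then \eqref{brjuno} holds.
\end{proposition}

\begin{proof}
Choose $\delta\in(0,1]$ so that the solutions with $x(0)=(0,\delta s)^T$,
$s\in[0,1]$, stay in the closed unit ball. Regard $y_k=x_2(k)$ and
$\xi_k=x_1(k+\frac14)$ as functions of $s$. Since $x_1=\xi_k$ on
$[k+\frac14,k+\frac34]$, we have, with $\mu=\exp[1]$,
\begin{equation}\label{rec}
y_{k+1}=\mu\big(y_k+\sigma_k\xi_k+\sigma_k\psi_k(\xi_k)\big).
\end{equation}
Put $\rho_k=\|y_k\|_\infty\le1$. Because the $y_k$ are bounded, \eqref{rec}
implies
\[
y_k=-\sum_{i\ge k}\mu^{k-i}\sigma_i\big(\xi_i+\psi_i(\xi_i)\big).
\]
As $|\xi_i|\le1$ and $\sigma_i$ is nonincreasing,
\begin{equation}\label{tube}
\rho_k\le4\sigma_k .
\end{equation}

Next, $x$ solves the linearized closed loop with the forcing term
$(0,w_3(t)\psi_i(\xi_i))^T$ on $[i,i+1]$. By linearity and causality,
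\begin{equation}\label{span}
y_k,\ \xi_k\in\operatorname{span}\{s,\psi_0(\xi_0),\dots,\psi_{k-1}(\xi_{k-1})\}.
\end{equation}
We define inductively a chain for which $E_k$ contains this span. If
$\xi_k\not\equiv0$, write $\xi_k=2^{-l}\zeta_k$ with an integer $l\ge0$ and
$\frac12\le\|\zeta_k\|_\infty\le1$, and put $\tau_k=1/(1+l)$. By \eqref{H3},
\begin{equation}\label{new}
\psi_k(\xi_k)=\frac{4^{-l}}{N_k^3(1+l)}\,g_{k+1}.
\end{equation}
If $\xi_k\equiv0$, take $\zeta_k=g_0$ and $\tau_k=1$.

We claim that $\rho_k>0$ implies
\begin{equation}\label{step}
\rho_{k+1}\ge\frac{\rho_k^2}{2^8N_k^3\,\sigma_k\,(3+\log_2(1/\rho_k))}.
\end{equation}
Suppose first that $\|\xi_k\|_\infty\le\rho_k/(4\sigma_k)$. Then \eqref{rec}
and \eqref{tube} give
$\rho_{k+1}\ge\mu\rho_k/2\ge\rho_k^2/(4\sigma_k)$, which is stronger than
\eqref{step}. Otherwise
\[
2^{-l}\ge\|\xi_k\|_\infty>\rho_k/(4\sigma_k)\ge\rho_k/4,
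\]
so $l\le2+\log_2(1/\rho_k)$. Since $y_k+\sigma_k\xi_k\in E_k$,
Lemma~\ref{fresh} and \eqref{new} give
\[
\rho_{k+1}\ge\frac{\sigma_k4^{-l}}{16N_k^3(1+l)},
\]
and \eqref{step} follows.

As $\rho_0=\delta$, all the numbers $a_k=\log_2(1/\rho_k)$ are finite and
nonnegative, and
\[
a_{k+1}\le2a_k-\tfrac12\log_2M_k+8+3(k+\nu)+\log_2(3+a_k).
\]
The bound $\log_2(3+a)\le2+a$ first shows that $a_k=O(3^k)$. Substituting this
into the last term gives
\[
a_{k+1}\le2a_k-\tfrac12\log_2M_k+C(k+1)
\]
with $C$ independent of $k$. Divide by $2^{k+1}$ and sum. The terms
$2^{-k}a_k$ telescope and are nonnegative, so
\[
\sum_k2^{-k-2}\log_2M_k\le a_0+C\sum_k2^{-k-1}(k+1)<\infty.\qedhere
\]
\end{proof}

Together, the two propositions give the threshold.

\begin{theorem}[The case $m<n$]\label{main}
Let $1\le m<n$, and let $M_k\ge1$ be nondecreasing. Consider all tracking
problems with $n$ states and $m$ inputs for which
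$\|W(k,k+1)^{-1}\|=O(M_k)$. The following are equivalent:
\begin{itemize}
\item[(a)] $\sum_k2^{-k}\log M_k<\infty$;
\item[(b)] each of these problems is stabilized exponentially by some
$v=K(t)e$ with $K$ continuous;
\item[(c)] for each of these problems, some linear controller makes $e=0$
Lyapunov stable.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{suff} with $t_k=k$ shows that (a) implies (b), and (b) implies
(c). For $(n,m)=(2,1)$, Proposition~\ref{nec} shows that (c) implies (a).

For other dimensions, place $n-m-1$ integrators in series before the input of
\eqref{plant}, and append $m-1$ decoupled integrators with their own inputs.
After dividing $x_2$ by $\sigma_k$, the linearization on $[k,k+1]$ does not
depend on $k$. It is controllable on this window. Indeed, choose a smooth
signal $u$ whose derivatives at both ends match the prescribed states of the
series of integrators. Then correct the endpoint of $(x_1,x_2)$ by adding to
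$u$ a combination of $b_1(t-k)$ and $b_4(t-k)$, which vanish near both ends.
Hence $\|W(k,k+1)^{-1}\|=O(M_k)$.

Under a linear controller, added states that start at zero are causal linear
functions of $(x_1,x_2)$, with locally bounded norms. A linear controller for
the larger system thus induces one for \eqref{plant}, and
Proposition~\ref{nec} applies.
\end{proof}

For $n\ge m+2$ this counterexample has a constant input matrix of rank $m$. It
then satisfies the hypotheses $(\tilde A1)$--$(\tilde A5)$ of Theorem 2 in
\citet{Vrabel}, with $\tilde\lambda_*=0$.

\begin{example}[The base $2$ is sharp for polynomial systems]\label{poly}
With the same $w_1$ and $w_3$, consider
\[
\dot x_1=w_1u,\qquad\dot x_2=x_2+w_3(x_1+x_1^2).
\]
The Gramians are unchanged. We show that Lyapunov stability under a linear
controller requires
\begin{equation}\label{sup}
\sup_k2^{-k}\log M_k<\infty .
\end{equation}
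The argument counts degrees, as does the bound of \citet{Kung} on the order of
an iteration.

Let $x(0)=(0,s)^T$ with $s\in\mathbb R$. Relations \eqref{rec} and \eqref{span}
hold with $\psi_k(z)=z^2$, so $y_k$ is a polynomial in $s$ of degree at most
$2^k$. Since $z+z^2\ge-\frac14$, we have $y_{k+1}\ge\mu(y_k-\frac14)$, and
hence $y_k(1)\ge1$ for all $k$. On the other hand, stability gives
$|y_k|\le4\sigma_k$ on some interval $[-\delta,\delta]$ with $\delta\le1$, as
in \eqref{tube}. By Chebyshev's extremal inequality, a polynomial $Y$ of degree
at most $d$ satisfies $|Y(1)|\le(2/\delta)^d\max_{[-\delta,\delta]}|Y|$. Thus
$1\le4\sigma_k(2/\delta)^{2^k}$, which implies \eqref{sup}.

In particular, $M_k=\exp[c^k]$ is admissible for $1\le c<2$, while for $c>2$
this polynomial system has no linear stabilizer.
\end{example}

\begin{example}[The term $h_k$ in \eqref{general} is sharp]\label{gaps}
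Let $h_k\ge1$ and $\sum2^{-k}h_k=\infty$, for instance $t_k=2^k-1$. Consider
\[
\dot x_1=w_1u+w_2x_2^2,\qquad\dot x_2=x_2+w_3x_1,
\]
where $(w_1,w_2,w_3)(t)=(b_1+b_4,b_2,b_3)(t-t_k)$ on $[t_k,t_{k+1}]$. Here
$W(t_k,t_{k+1})=W_*$ for all $k$. Nevertheless, under any linear controller the
solution is unbounded for almost every initial state.

To see this, fix $x_1(0)$ and put $s=x_2(0)$, $y_k=x_2(t_k)$ and
$\xi_k=x_1(t_k+\frac14)$. Integration and the argument for \eqref{span} give
\[
y_{k+1}=\exp[h_k]\,(y_k+\xi_k+y_k^2),\qquad
\xi_k\in\operatorname{span}\{1,s,y_0^2,\dots,y_{k-1}^2\}.
\]
By induction, $y_k$ is a polynomial of degree exactly $2^k$. Its leading
coefficient $\ell_k$ does not depend on the controller, and
\[
2^{-k}\log\ell_k=\sum_{i<k}2^{-i-1}h_i\longrightarrow\infty .
\]
Such sums also give the capacity of non-autonomous Julia sets \citep{BB}. By a
theorem of \citet{Polya}, if a real polynomial $Y$ has degree $d$ and leading
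coefficient $\ell>0$, then $\{s\in\mathbb R:|Y(s)|\le R\}$ has measure at most
$4(R/\ell)^{1/d}$. So for each $R$ the set $\{s:\sup_k|y_k(s)|\le R\}$ is null.
Fubini's theorem completes the proof.
\end{example}

\begin{remark}
System \eqref{plant} can be stabilized by a nonlinear feedback, whatever the
growth of $M_k$. The map $\phi_k(z)=z+\psi_k(z)$ is a $C^2$ diffeomorphism with
$\frac12\le\phi_k'\le\frac32$. Use
\[
u=-\gamma_k\Big(x_1-\phi_k^{-1}\big(-\exp[k-t]\,x_2/\sigma_k\big)\Big)
\ \text{ on }[k,k+\tfrac14],\qquad
u=-\gamma_kx_1\ \text{ on }[k+\tfrac34,k+1],
\]
and cut these laws off smoothly at times where $w_1=0$. On the first quarter of
the window, $\exp[k-t]x_2=y_k$. So the distance from $x_1$ to
$\phi_k^{-1}(-y_k/\sigma_k)$ is multiplied by $\exp[-\gamma_k]$ there. On the
last quarter, $x_1$ is multiplied by the same factor. By \eqref{rec}, there is
an absolute $C$ such that, for $t\in[k,k+1]$,
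\[
|x(t)|\le C|x(k)|/\sigma_k,\qquad
|x(k+1)|\le C\exp[-\gamma_k]\,|x(k)|/\sigma_k .
\]
If $\gamma_k>0$ and $C\exp[-\gamma_k]\le\sigma_{k+1}/3$, then
$|x(t)|\le C'\exp[-t]|x(0)|$ for every initial state. The threshold in
Theorem~\ref{main} therefore separates linear from nonlinear control.
\end{remark}

\begin{remark}
The coefficients $A,B$ in the counterexamples are $C^\infty$, and they cannot
be taken real analytic. Suppose that $A,B$ are analytic on $[0,\infty)$ and
that one Gramian is invertible. By analyticity, all Gramians are invertible.
For each integer $j\ge1$, the functions $\det W(j-2h,j-h)$ and
$\det W(j-h,j)$ vanish to finite order at $h=0$.

Cut $[j-1,j]$ at the points $j-2^{-i}$, $1\le i\le I_j$. On the $i$th resulting
window, $\log^+\|W^{-1}\|\le c_j(1+i)$ with $c_j$ independent of $I_j$. For
$j\ge2$, these windows contribute at most $C_j2^{-I_{j-1}}$ to \eqref{general},
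where $C_j$ does not depend on the numbers of cuts. Choose $I_{j-1}$ so that
this is at most $2^{-j}$. Proposition~\ref{suff} then applies, with no growth
hypothesis.
\end{remark}

\section{Conclusions}

For $m=n$, exponential growth of $\|B^{-1}(t)\|$ is the limit for locally
Lipschitz memoryless laws, while a time-dependent linear gain handles any known
envelope. For $m<n$, the series \eqref{brjuno} gives the exact worst-case limit
for linear control of $C^2$ systems. A gain $v=K(t)e$ attains it, and memory
does not move it.

For polynomial systems we have not found the exact condition. Condition
\eqref{brjuno} is sufficient and \eqref{sup} is necessary, so envelopes such as
$\exp[2^k/k]$ remain undecided in that class.

\begin{thebibliography}{99}

\bibitem[Anderson et~al.(2013)]{AIW}
Anderson, B.~D.~O., Ilchmann, A., \& Wirth, F.~R. (2013). Stabilizability of
linear time-varying systems. \emph{Systems \& Control Letters}, 62, 747--755.

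\bibitem[Brjuno(1971)]{Brjuno}
Brjuno, A.~D. (1971). Analytical form of differential equations.
\emph{Transactions of the Moscow Mathematical Society}, 25, 131--288.

\bibitem[Br\"uck and B\"uger(2003)]{BB}
Br\"uck, R., \& B\"uger, M. (2003). Generalized iteration.
\emph{Computational Methods and Function Theory}, 3, 201--252.

\bibitem[Huerta et~al.(2024)]{HMR}
Huerta, I., Monz\'on, P., \& Robledo, G. (2024). Controllability and feedback
stabilizability in a nonuniform framework.
\emph{Comptes Rendus Math\'ematique}, 362, 1667--1692.

\bibitem[Ikeda et~al.(1972)]{IMK}
Ikeda, M., Maeda, H., \& Kodama, S. (1972). Stabilization of linear systems.
\emph{SIAM Journal on Control}, 10, 716--729.

\bibitem[Kalman(1960)]{Kalman}
Kalman, R.~E. (1960). Contributions to the theory of optimal control.
\emph{Bolet\'in de la Sociedad Matem\'atica Mexicana}, 5, 102--119.

\bibitem[Kolmogorov and Tikhomirov(1959)]{KT}
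Kolmogorov, A.~N., \& Tikhomirov, V.~M. (1959). $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Matematicheskikh Nauk}, 14(2), 3--86.

\bibitem[Kung(1973)]{Kung}
Kung, H.~T. (1973). A bound on the multiplicative efficiency of iteration.
\emph{Journal of Computer and System Sciences}, 7, 334--342.

\bibitem[Marbach(2026)]{Marbach}
Marbach, F. (2026). Time-iteration methods for controllability.
arXiv:2602.19272.

\bibitem[Perron(1930)]{Perron}
Perron, O. (1930). Die Stabilit\"atsfrage bei Differentialgleichungen.
\emph{Mathematische Zeitschrift}, 32, 703--728.

\bibitem[P\'olya(1928)]{Polya}
P\'olya, G. (1928). Beitrag zur Verallgemeinerung des Verzerrungssatzes auf
mehrfach zusammenh\"angende Gebiete. \emph{Sitzungsberichte der Preussischen
Akademie der Wissenschaften}, 228--232.

\bibitem[Vrabel(2017)]{Vrabel}
Vrabel, R. (2017). Stabilization and state trajectory tracking problem for
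nonlinear control systems in the presence of disturbances. arXiv preprint,
September 2017.

\end{thebibliography}
\end{document}
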